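# On Explaining Random Forests without SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal explanations of random forests (RFs) are hard to compute. Recognizing one is $\mathrm{D^P}$-complete, and deciding whether a small one exists is $\Sigma_2^p$-complete. These results treat an RF as an arbitrary collection of trees. However, training offers each node only $q$ of the $m$ features, drawn at random. This paper shows that $q$ governs the complexity of explanation.

Fix the depth and a tolerance $\gamma>0$, and grow $\Omega(m\log N)$ trees on any training set of $N$ rows. In time $2^{O(q)}\cdot\mathrm{poly}$, one can find with high probability a sufficient set of features that is no larger than the smallest set guaranteeing a vote margin of $\gamma$. For Breiman's choice $q\approx\log_2 m$, this is polynomial time. The reason is that a single list of $m2^{O(q)}$ points can replace the SAT oracle, up to $\gamma$, for all instances at once.

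Under Gap-ETH, the exponent $\Theta(q)$ is optimal already at depth 3. At logarithmic depth there is a second threshold: near $q=\sqrt m$, the cost of smallest explanations jumps from $2^{O(\sqrt m)}$ to $2^{\Omega(m/\log m)}$.

## 1 Introduction

Classifiers increasingly take decisions that must be justified. A rigorous justification is a PI-explanation, or abductive explanation (AXp): a minimal set of feature values that forces the prediction [Shih et al., 2018; Ignatiev et al., 2019]. Heuristic explainers such as Anchor [Ribeiro et al., 2018] check a candidate set on sampled points and may overlook counterexamples. Formal explainers check all of feature space with an automated reasoner.

Izza and Marques-Silva [2021] asked whether random forests (RFs) can be explained in polynomial time. They proved that recognizing an AXp is $\mathrm{D^P}$-complete, and they computed AXps with a SAT solver. Deciding whether an AXp of a given size exists was later shown to be $\Sigma_2^p$-complete, even for trees of constant size [Audemard et al., 2022; Bassan et al., 2025].

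The known positive results give something up. Sufficiency can be checked efficiently if the number of trees is constant [Ordyniak et al., 2024; Bassan et al., 2025]. Majoritary reasons are easy to find, but can be much longer than AXps [Audemard et al., 2022]. Compilation moves the cost offline [Ji and Darwiche, 2026], and verifiable learning changes the training algorithm [Calzavara et al., 2023].

This paper keeps the training algorithm, assumes nothing about the data, and uses the fact that the forest is random. Each node chooses its split among $q$ of the $m$ features, where $q$ is the parameter known as *mtry*. Breiman [2001] used $q=\lfloor\log_2m\rfloor+1$, and a common default is $q\approx\sqrt m$.

We allow a tolerance $\gamma$ in minimality, but none in sufficiency. A *$\gamma$-AXp* is a sufficient set with no proper subset that guarantees a vote margin of $\gamma$. A *$\gamma$-smallest AXp* is a sufficient set that is no larger than any set guaranteeing this margin. Table 1 summarizes the results.

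| Depth | Candidates per split | $\gamma$-AXp | $\gamma$-smallest AXp |
|---|---|---|---|
| $O(1)$ | $q=O(\log m)$ | polynomial | polynomial |
| $O(1)$ | $q=\omega(\log m)$ | $2^{\Theta(q)}$ | $2^{\Theta(q)}$ |
| $O(\log m)$ | $q\le\sqrt m/\log^7m$ | $2^{O(q\log^6 m)}$ | $2^{O(q\log^6 m)}$ |
| $O(\log m)$ | $q\ge C\sqrt m$ | $2^{O(q\log^6 m)}$ | $2^{\Omega(m/\log m)}$ |

*Table 1: Running times for a small fixed $\gamma$, up to polynomial factors. The lower bounds assume Gap-ETH and use depths $3$ and $\lceil\log_2m\rceil+3$.*

The upper bounds rest on a structural result. There is one list of $m2^{O(q)}$ points on which the worst-case margin of every partial instance is attained up to $\gamma$. Thus checking on samples, as heuristic explainers do, becomes sound with the right sample.

The closest algorithmic work concerns dense constraint satisfaction [Arora et al., 1999; Fotakis et al., 2016; Manurangsi and Raghavendra, 2017]. Viewed in that way, a forest of depth $d$ can have density about $q^{-d}$. Algorithms whose exponent is the inverse density then pay $q^d$ where we pay $q$. They also address a single optimization, whereas a smallest explanation is a max–min problem.

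The results have limits. They need $\Omega(m\log N)$ trees and access to the training set. They hold with probability $1-O(2^{-m})$ and do not come with a checkable certificate. The dependence on $d$ and $\gamma$ is too large for practical use, and we report no experiments.

Section 2 fixes the model. Section 3 proves the lower bounds. Section 4 constructs the list of test points, and Section 5 uses it to find smallest explanations. Section 6 closes with open questions.

## 2 Preliminaries

**Classification.** The features are $\mathcal F=\{1,\dots,m\}$, and the number $K$ of classes is constant. The training set has $N\ge2$ rows. Features are Boolean or real-valued, and tests have the form $x_i\le t$, where $t$ is a training value or the midpoint of two. Only the intervals between thresholds matter, so we assume that each domain has at most $N^2+1$ values. Feature space is denoted $\mathbb F$. For $X\subseteq\mathcal F$, the point $(v_X,a)$ agrees with $v$ on $X$ and with $a$ elsewhere. We write $\mathrm{poly}$ for a polynomial in the input size.

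**Training Random Forests.** A tree is grown from a bootstrap sample. The *state* $u$ of a node consists of its depth and its multiset of rows. To *expand* $u$, draw $q$ candidate features uniformly without replacement and take their best split under the Gini criterion, breaking ties uniformly. The node instead becomes a leaf, labelled with its majority class, if it is pure, if it has depth $d$, or if all candidates are constant on its rows.

Let $\pi_u(i)$ be the probability that an expansion of $u$ splits on feature $i$. Then

$$\pi_u(i)\le q/m,\qquad \sum\nolimits_i\pi_u(i)\le1. \tag{1}$$

The upper bounds use only (1) and the ability to sample expansions. So they also cover other split criteria and soft voting. (Some implementations draw further candidates when the first $q$ are constant. Then (1) still holds with $O(q)$ in place of $q$, provided a constant fraction of the features vary at each node that is split.)

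Fix $\gamma\in(0,1]$ and put $\varepsilon=\gamma/20$. A *trained RF* consists of $M\ge C_0\gamma^{-2}m\log N$ independently grown trees, where $C_0$ is a large constant. It predicts a class with the most votes.

**Margins.** For classes $c\ne c'$, a leaf has *payoff* $1$ if its label is $c$, payoff $-1$ if its label is $c'$, and payoff $0$ otherwise. Let $f_{c,c'}(x)$ be the average payoff of the forest at $x$, and let $P_{c,c'}(x)$ be the expected payoff of a random tree. We omit subscripts when the pair is fixed. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-m}$,

$$|f_{c,c'}(x)-P_{c,c'}(x)|\le\varepsilon\quad\text{for all }x,c,c'. \tag{2}$$

**Abductive Explanations.** Let $v$ be a point with prediction $c$. A set $X$ is *sufficient* if every point $(v_X,x)$ has prediction $c$. An AXp is a minimal sufficient set. The *guaranteed margin* of $X$ is

$$W(X)=\min_{c'\ne c}\ \min_{x\in\mathbb F}f_{c,c'}(v_X,x).$$

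The function $W$ is monotone, and $W(X)>0$ implies sufficiency. A sufficient set $X$ is

- a *$\gamma$-AXp* if $W(Y)<\gamma$ for all $Y\subsetneq X$;
- a *$\gamma$-smallest AXp* if $W(Y)<\gamma$ for all $Y$ with $|Y|<|X|$.

Every AXp is a $\gamma$-AXp, and every smallest AXp is $\gamma$-smallest. Hence our lower bounds also apply to the exact notions.

**Contrastive Explanations.** A set $Z$ is *contrastive* if $\mathcal F\setminus Z$ is not sufficient, and a CXp is a minimal such set. A *$\gamma$-smallest CXp* is a contrastive set no larger than any $Z$ with $W(\mathcal F\setminus Z)\le-\gamma$. An algorithm must return one only when such a $Z$ exists.

**Test Sets.** For $\mathcal A\subseteq\mathbb F$, define $W_{\mathcal A}(X)$ like $W(X)$, but with $x$ ranging over $\mathcal A$. We call $\mathcal A$ a *$\theta$-test set* if $W_{\mathcal A}(X)\le W(X)+\theta$ for all $v$ and all $X$. The inequality $W\le W_{\mathcal A}$ always holds.

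**Example 1.** Suppose all $m$ columns of a balanced training set equal its Boolean label. A tree then tests one random feature and votes for its value. For $v=(1,\dots,1)$ we have $W(X)\approx2|X|/m-1$, so an AXp has about $m/2$ features. Uniformly sampled completions show a margin of about $|X|/m$, and so they wrongly accept a set of $m/10$ features. In contrast, the two constant points form a $0$-test set.

## 3 Complexity of AXps for Trained RFs

The reduction of Izza and Marques-Silva [2021] writes down the trees directly. Here we may choose only the data, and the training algorithm must produce the hard forest by itself.

We assume the randomized Gap Exponential Time Hypothesis (Gap-ETH) [Dinur, 2016; Manurangsi and Raghavendra, 2017]. It says that, for some constant $\sigma<1$, time $2^{\Omega(n)}$ is needed to distinguish satisfiable 3-CNFs with $n$ variables and $O(n)$ clauses from those in which at most a fraction $\sigma$ of the clauses can be satisfied.

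The linear-size reductions of Papadimitriou and Yannakakis [1991] then give constants $\Delta$ and $\zeta\in(0,1)$ for which the following problems need time $2^{\Omega(n)}$. The input graph has $n$ vertices, $r$ edges and degrees between $1$ and $\Delta$.

- *Gap-Cut.* Given $k\in[r/2,r]$, is the maximum cut at least $k+\zeta r$ or at most $k-\zeta r$?
- *Gap-Cover.* Given $k\le n$, is the minimum vertex cover at most $k$ or at least $k+\zeta n$?

In this section, $q=q(m)\le m$ is computable in polynomial time and satisfies $q(m)\le q(m+1)\le2q(m)$. An explanation algorithm receives the forest, its training set and $v$. It must succeed with probability $2/3$ over the training and its own coins.

Both constructions use Boolean features and labels, together with three observations.

*Gain.* Suppose a node has weight $S$ and mean label $\mu$, and a feature equals $1$ on weight $w$ with mean label $\mu'$. Up to a factor depending only on the node, its Gini gain is

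$$w(\mu'-\mu)^2\,S/(S-w). \tag{3}$$

*Weights.* We specify polynomially many weighted rows, and realize the weights by repeating each row $m^{O(1)}$ times. With probability $1-o(1)$, the bootstrap preserves every weight within a factor $1\pm1/m$. Such errors affect none of the strict comparisons below.

*Copies.* Each *base feature* $b$ is repeated as a *block* of identical columns, and unused columns are constant. Write $\bar b$ for the average of a point $x$ over the block of $b$. Given the tree of base features, the copies tested at its nodes are independent and uniform, by symmetry. No base feature is tested twice on a path. So the expected vote at $x$ is the multilinear extension, evaluated at the averages $\bar b$, of the expected vote on base inputs.

**Theorem 1.** *Assume Gap-ETH. There are constants $\gamma,\kappa>0$ such that, whenever $q=\omega(\log m)$, no algorithm finds $\gamma$-AXps of trained RFs of depth $3$ in time $2^{\kappa q}\cdot\mathrm{poly}$.*

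*Proof.* Take an instance of Gap-Cut. Put $g=2k$, $L=100\Delta$, $\delta=\zeta/8$ and $\gamma=\zeta/2$. For a large constant $C$, let $m$ be least with $q(m)\ge Cr$. Then $q\le2Cr$ and $m=2^{o(r)}$.

The base features are selectors $s_1,\dots,s_g$ and one feature $y_i$ per vertex. Each has $\lfloor m/4r\rfloor$ copies. There are $g$ groups of rows. In group $j$ we have $s_j=1$, and unspecified features are $0$.

1. If $j\le r$, let $\{i,i'\}$ be the $j$th edge. The patterns $00,01,10,11$ of $(y_i,y_{i'})$ get weights $L,1,1,2$ and labels $0,1,1,0$.
2. If $j>r$, the group has the same weights and labels, but all vertex features are $0$.
3. Outside the groups, add an all-zero row with label $1$ and weight $gL/2$.

Consider a node reached only through selectors equal to $0$. At most three groups have been removed, so its mean label lies in $[0.3,0.4]$. By (3), each remaining selector has gain at least $L/20=5\Delta$. A vertex feature equals $1$ on weight at most $3\Delta$, so its gain is at most $4\Delta$. Such a node therefore splits on a selector whenever one is offered. Inside a group, only the endpoints of its edge vary.

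The candidates miss a given block with probability at most $e^{-C/8}$, and a tree has at most seven internal nodes. Hence, except with probability $\delta$, the root tests a selector $s_j$ and the following holds. If $j\le r$, the branch $s_j=1$ tests both endpoints and votes $y_i\oplus y_{i'}$. Every other leaf contains a whole group, the rows of a group with one endpoint fixed, or all but three groups. Each of these has majority label $0$.

The groups have equal weights and label counts, so the best selector offered at the root is uniform. By (2), the fraction of trees voting $1$ is everywhere within $2\delta$ of

$$Q(x)=\frac1g\sum_{\text{edges }j=\{i,i'\}}\bar s_j\big(\bar y_i(1-\bar y_{i'})+\bar y_{i'}(1-\bar y_i)\big).$$

By multilinearity, $\max Q$ is the maximum cut divided by $g$.

The point $v=0$ has prediction $0$. If the cut is small, then $\max Q\le(1-\zeta)/2$. So $W(\emptyset)\ge\gamma$, and $\emptyset$ is the only $\gamma$-AXp. If the cut is large, some point has prediction $1$, and $\emptyset$ is not sufficient. An explanation algorithm would thus solve Gap-Cut in time $2^{2C\kappa r+o(r)}$, which is impossible for small $\kappa$. ∎

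For deeper trees, smallest explanations can cost far more than $2^{q}$.

**Theorem 2.** *Assume Gap-ETH. There are constants $\gamma,\kappa,C>0$ such that, whenever $q\ge C\sqrt m$ for large $m$, no algorithm finds $\gamma$-smallest AXps of trained RFs of depth $\lceil\log_2m\rceil+3$ in time $2^{\kappa m/\log m}\cdot\mathrm{poly}$.*

*Proof.* Take an instance of Gap-Cover. Put $\zeta'=\zeta/\Delta$, $\delta=\zeta'/100$ and $\gamma=\zeta'/10$. Choose $m=\Theta(n\log n)$ so that $16n\ell\le\delta m$, where $\ell=\lceil\log_2m\rceil$, and let $s=\lceil\sqrt m\rceil$.

Colour the edges properly with $2\Delta$ colours. Cut the colour classes into matchings of exactly $s$ edges, discarding fewer than $2\Delta s$ edges. Index these matchings, with repetition, by $j\in\{0,1\}^\ell$.

*Data.* The base features are:

- a switch $o$, with $s$ copies;
- $\ell$ address bits, with $\lfloor m/4\ell\rfloor$ copies each;
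- probes $y_1,\dots,y_s$, with $\lfloor m/4s\rfloor$ copies each;
- selectors, with one copy each: $x_i$ for each vertex $i$, and dummies $x'_1,\dots,x'_s$.

Rows of group $j$ have address $j$, and unspecified features are $0$. Let $\{i,i'\}$ be the $t$th edge of matching $j$. For each of the selectors $x_i,x_{i'},x'_t$, the group has two rows in which that selector is $1$. One has label $1$ and weight $1$, and the other has label $0$ and weight $2$. The probe $y_t$ equals the label in the rows of $x_i$ and $x_{i'}$, and its negation in the rows of $x'_t$.

Add weight $11s$ to group $j$, with all selectors and probes $0$. Label it so that the group has mean label $0.45+0.03|j|/\ell$, where $|j|$ is the Hamming weight. Finally, add a row with $o=1$ and label $1$, as heavy as all groups together.

*Trees.* We apply (3) level by level.

1. At the root, the switch has gain $\Theta(S)$. This is $3-o(1)$ or more times the gain of an address bit. Selectors and probes have gain $O(S/s)$.
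2. Below $o=0$, an untested address bit has gain $\Theta(S/\ell^2)$, while selectors and probes still have gain $O(S/s)$. So the next $\ell$ tests isolate one group.
3. In a group, each of the $3s$ varying selectors has gain at least $3(0.45-1/3)^2>0.04$. A probe has gain at most $4(0.05)^2(1+o(1))<0.02$. So a selector is tested, and it is uniform by symmetry.
4. If that selector is $1$, the last test is its probe. If it is $0$, the last test is another selector, and both leaves vote $0$.

Along the path of any fixed base input, the features needed in these steps are all offered, except with probability $O(e^{-C/16})+o(1)\le\delta$. So the fraction of trees voting $1$ is everywhere within $2\delta$ of $\bar o+(1-\bar o)\,\mathbb E_jQ_j$. Here the bits of $j$ are independent, with the address averages as means, and

$$Q_j=\frac1{3s}\sum_{t=1}^s\big((x_i+x_{i'})\,\bar y_t+x'_t\,(1-\bar y_t)\big),$$

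where $\{i,i'\}$ is again the $t$th edge of matching $j$.

*Explanations.* Define $\rho\in(1/4,1/2)$ by $\rho+(1-\rho)(1-\zeta'/2)/3=1/2$. Let $v$ equal $1$ on all selectors and on $\lfloor\rho s\rfloor$ copies of the switch, and $0$ elsewhere.

Fixing a vertex cover, the dummies and the switch block forces $Q_j\ge1/3$ for every $j$. The vote for class $1$ is then at least $1/2+\zeta'/12-2\delta-o(1)$, so the margin is at least $\gamma$. In particular, $v$ has prediction $1$. If there is a cover of size $k$, every $\gamma$-smallest AXp has at most $k+2s$ features.

Suppose instead that every cover has at least $k+\zeta n$ vertices, and let $|X|\le k+2s\le2n$. At least $\zeta n/2$ retained edges have no endpoint in $X$. So in some matching $j$, at least a fraction $\zeta'$ of the edges are uncovered. Complete $v_X$ as follows:

- set free selectors and free switch copies to $0$;
- set free address copies according to $j$;
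- set free copies of $y_t$ to $1$ exactly when the $t$th edge is uncovered.

As $16n\ell\le\delta m$, the address differs from $j$ with probability at most $\delta$. Also, $X$ contains at most a fraction $\delta$ of the probe copies, so $Q_j\le(1-\zeta')/3+\delta$. The vote for class $1$ is therefore at most $1/2-\zeta'/12+4\delta<1/2$, and $X$ is not sufficient.

Thus the size of a $\gamma$-smallest AXp decides Gap-Cover. Since $n=\Theta(m/\log m)$, the theorem follows. ∎

## 4 Test Sets for Random Forests

This section builds a test set of size exponential only in

$$B=q\,d^4\varepsilon^{-2}\big(d+\log_2(1/\varepsilon)\big)^2 .$$

The idea is as follows. If two points receive different votes, a single node state already tells them apart. By (1), that state spreads its tests over many features, so correcting one point against it makes progress on many coordinates at once. For fixed $d$ and $\varepsilon$, $O(q)$ corrections suffice, and each can be guessed with constant probability.

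**Coarsening the Domains.** Let $D=\lceil2^{d+1}/\varepsilon\rceil$. Suppose $n_i$ nodes of the forest test feature $i$. Give each value of this feature a rank, namely the number of those nodes whose threshold lies below it. Cut $[0,n_i]$ into $D$ equal intervals, and keep one representative value for each interval that contains a rank. The representatives form the *grid*. Let $\tilde x$ be the grid point representing $x$.

The points $x$ and $\tilde x$ disagree at no more than $\sum_in_i/D\le2^dM/D$ nodes, so $|f(x)-f(\tilde x)|\le\varepsilon$. From now on we assume (2), which gives

$$|f(x)-P(\tilde x)|\le2\varepsilon\quad\text{for all }x\in\mathbb F. \tag{4}$$

If $m<12d^2q/\varepsilon^2$, there are only $2^{O(B)}$ grid points and feature sets, and Theorems 3 and 4 follow by enumeration. So we assume $m\ge12d^2q/\varepsilon^2$.

**Fractional Points.** A *fractional point* $z$ gives each feature $i$ a distribution $z_i$ on its grid values. Grid points are special cases. A *$z$-walk* from a state $u$ expands $u$. If the expansion splits on $i$, the walk draws a fresh value from $z_i$ and continues from the corresponding child. Let $V_z(u)$ be the expected payoff of the leaf reached, and let $P(z)$ be its average over the root state.

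Drawing fresh values differs from drawing one point $x\sim z$ only if some feature is tested twice. By (1), this has probability at most $d^2q/2m$. Hence

$$|P(z)-\mathbb E_{x\sim z}P(x)|\le\varepsilon. \tag{5}$$

A *form* $h$ assigns a number $h(i,a)$ to each feature $i$ and grid value $a$. Put $\langle h,z\rangle=\sum_{i,a}h(i,a)z_i(a)$, and write $\langle h,z\rangle_I$ for the sum restricted to $i\in I$. The *local form* of a state $u$ is

$$h_u^z(i,a)=\mathbb E\big[\mathbf 1\{u\text{ splits on }i\}\cdot V_z(\text{the child selected by }a)\big].$$

It satisfies $|h_u^z(i,a)|\le\pi_u(i)$, and it vanishes at depth $d$. Each entry is the mean of an efficiently samplable variable in $[-1,1]$.

The next identity is the performance difference lemma of Kakade and Langford [2002], in our notation.

**Lemma 1.** *For all fractional points $y,z$ and every state $u$,*

$$V_y(u)-V_z(u)=\mathbb E\sum\nolimits_w\langle h_w^z,\,y-z\rangle,$$

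*where $w$ ranges over the states of a $y$-walk from $u$.*

*Proof.* Expansions that produce a leaf contribute equally to both values. Thus

$$V_y(u)-V_z(u)=\langle h_u^y,y\rangle-\langle h_u^z,z\rangle=\langle h_u^z,y-z\rangle+\langle h_u^y-h_u^z,y\rangle.$$

The last term is the expectation of $V_y-V_z$ at the next state of the $y$-walk, taken as $0$ if there is none. Induction on the remaining depth completes the proof. ∎

For a set $U$ of states, let $\nu(U)$ be the expected number of nodes of a random tree whose state lies in $U$. A walk from a random root is a path in a random tree, so it visits at most $\nu(U)$ such states in expectation. We will also use the following averaging fact.

> **(A)** Let $|\psi|\le2$, with $\psi=0$ at depth $d$. If the expected sum of $|\psi|$ along a walk exceeds $\theta$, then in expectation the walk visits more than $\theta/4$ states with $|\psi|\ge\theta/2d$.

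Indeed, the remaining states contribute at most $\theta/2$.

**Guessing Corrections.** Put $\alpha=\varepsilon/(32d^2)$, $\eta=\alpha m/(4q)$ and $T=\lceil9q\ln D/\alpha^2\rceil$. A *rule* $\phi$ assigns a form $\phi(z,u)$ to each fractional point $z$ and state $u$. We require $|\phi(z,u)(i,a)|\le\pi_u(i)$, with entries that can be sampled as above.

The procedure $\mathsf{Search}(\phi)$ starts from the uniform fractional point $z^0$. For $t=0,\dots,T-1$ it does the following.

1. Grow a fresh tree, and let $u$ be the state of a uniformly random node.
2. Estimate all entries of $\phi(z^t,u)$ within $\alpha/(2m)$, with success probability at least $1/2$. Multiply the estimate by a random sign, and call the result $h$.
3. Set $z_i^{t+1}(a)$ proportional to $z_i^t(a)\,e^{-\eta h(i,a)}$.

It returns a uniformly random one of $z^0,\dots,z^{T-1}$.

The analysis uses the standard multiplicative-weights potential [Arora et al., 2012]. Describing an unknown object by a few corrections is familiar from regularity lemmas [Trevisan et al., 2009], and counting lucky runs follows Schöning [1999]. The point here is that (1) makes the number of steps independent of $m$.

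**Lemma 2.** *Let $x$ be a grid point, let $I\subseteq\mathcal F$, and call some fractional points good. Suppose that every possible iterate $z$ that is not good satisfies*

$$\nu\big\{u:\ |\langle\phi(z,u),z-x\rangle_I|\ge2\alpha\big\}\ge\alpha^2 .$$

*Then $\mathsf{Search}(\phi)$ returns a good point with probability $2^{-O(B)}$.*

*Proof.* Call step $t$ *lucky* if $z^t$ is good, or if

$$\langle h,z^t-x\rangle_I\ge\alpha\quad\text{and}\quad\sum\nolimits_i\max_a h(i,a)^2\le4q/m.$$

An accurate estimate changes the inner product by at most $\alpha$. It also satisfies the second bound, since $\sum_i(\pi_u(i)+1/m)^2\le4q/m$ by (1). A tree has fewer than $2^{d+1}$ nodes. So, given the past, each step is lucky with probability at least $p=\alpha^22^{-d-3}$.

Let $\Phi(z)=\sum_{i\in I}\ln(1/z_i(x_i))$. Then $\Phi\ge0$ and $\Phi(z^0)\le m\ln D$. At a lucky step whose iterate is not good, Hoeffding's lemma gives

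$$\begin{aligned}\Phi(z^{t+1})-\Phi(z^t)&=\sum_{i\in I}\Big(\eta h(i,x_i)+\ln\mathbb E_{a\sim z_i^t}e^{-\eta h(i,a)}\Big)\\&\le-\eta\alpha+\frac{2\eta^2q}m=-\frac{\alpha^2m}{8q}.\end{aligned}$$

This cannot happen $T$ times. Thus, if all steps are lucky, some iterate is good. The success probability is at least $p^T/T=2^{-O(B)}$. ∎

The slack in $T$ absorbs the errors of working with polynomially many bits. Note that the procedure is not told $x$, $I$ or which points are good.

**Theorem 3.** *Given a trained RF and its training set, one can compute in time $2^{O(B)}\cdot\mathrm{poly}$ a set $\mathcal A$ of $m2^{O(B)}$ points which, with probability $1-O(2^{-m})$, is an $8\varepsilon$-test set. In that event, a $\gamma$-AXp of any instance can be found with $m|\mathcal A|$ evaluations of the forest.*

*Proof.* Fix a pair of classes. A *trial* has three stages.

1. Run $\mathsf{Search}$ with the rule $(z,u)\mapsto h_u^z$, obtaining $z^*$.
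2. Run $\mathsf{Search}$ with the rule $(y,u)\mapsto h_u^{z^*}$, obtaining $y^*$.
3. Output a point $a\sim y^*$.

A trial depends on neither $v$ nor $X$. For the analysis, fix both, and let $x$ minimize $P$ among the grid points that agree with $\tilde v$ on $X$.

*Stage 1.* Put $\theta=\varepsilon/(8d)$. Say that $z$ *imitates* $x$ if the set $E_z=\{u:|V_z(u)-V_x(u)|>\theta\}$ satisfies $\nu(E_z)\le\theta$.

Suppose $z$ does not imitate $x$. Let $U$ be the set of states $w$ with $|\langle h_w^z,z-x\rangle|\ge\theta/(2d)=2\alpha$. By Lemma 1 and (A), an $x$-walk from any state of $E_z$ visits at least $\theta/4$ states of $U$ in expectation.

In a random tree, follow the path of $x$ from every node whose state is in $E_z$. A node with state in $U$ has depth less than $d$, so it lies on at most $d$ of these paths. Therefore

$$d\,\nu(U)\ge\nu(E_z)\,\theta/4>\theta^2/4,$$

and so $\nu(U)\ge\alpha^2$. By Lemma 2 with $I=\mathcal F$, the point $z^*$ imitates $x$ with probability $2^{-O(B)}$. Condition on this event.

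*Stage 2.* For a fractional point $y$, put $y'=(\tilde v_X,y)$. Call $y$ good if $P(y')\le P(x)+\varepsilon$. If $y$ is not good, Lemma 1 gives

$$\mathbb E\sum\nolimits_w\langle h_w^x,y'-x\rangle>\varepsilon$$

along a $y'$-walk from a random root.

Replace $h_w^x$ by $h_w^{z^*}$. The term of $w$ changes by at most the expected sum of $|V_x-V_{z^*}|$ over the two children of $w$. The nodes of the walk have at most $2d$ children in all, and in expectation at most $\theta$ of these have states in $E_{z^*}$. So the total change is at most $2d\theta+2\theta\le\varepsilon/2$. By (A),

$$\nu\big\{w:|\langle h_w^{z^*},y'-x\rangle|\ge\varepsilon/(4d)\big\}\ge\varepsilon/8.$$

For $I=\mathcal F\setminus X$ we have $\langle h,y'-x\rangle=\langle h,y-x\rangle_I$. So Lemma 2 applies, and $y^*$ is good with probability $2^{-O(B)}$.

*Stage 3.* The variable $P(\tilde v_X,a)-P(x)$ is nonnegative by the choice of $x$. If $y^*$ is good, its mean is at most $2\varepsilon$ by (5). It is then at most $4\varepsilon$ with probability at least $1/2$. In that case, two uses of (4) give

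$$f(v_X,a)\le P(x)+6\varepsilon\le\min_{x'\in\mathbb F}f(v_X,x')+8\varepsilon.$$

Hence one trial serves the partial point $\tilde v_X$ with probability $2^{-O(B)}$. There are at most $(D+1)^m$ such partial points. Let $\mathcal A$ contain the outputs of $m2^{O(B)}$ independent trials for each pair of classes. By a union bound, all partial points are served except with probability $2^{-m}$.

To find a $\gamma$-AXp, start from $X=\mathcal F$ and consider each feature $i$ in turn. Delete $i$ if $W_{\mathcal A}(X\setminus\{i\})>8\varepsilon$. Each deletion leaves a set with $W>0$, so the result is sufficient. By monotonicity, each of its proper subsets has $W\le8\varepsilon<\gamma$. ∎

**Remark.** The size $2^{\Omega(q)}$ is necessary for $\gamma$-test sets with $\gamma<1/4$, without any complexity assumption. Use the data of Theorem 1 for a perfect matching with $r=\lfloor q/C\rfloor$ edges, with $g=r$ and $\delta=1/32$. Let $X$ contain the selector blocks and one endpoint block of each edge. In $v$, set the selectors to $1$ and give both endpoints of each edge a common random bit. For a fixed point $a$, Hoeffding's inequality gives $\Pr[Q(v_X,a)>3/4]\le e^{-r/8}$, whereas some completion always has $Q=1$. So any set of fewer than $e^{r/8}$ points overestimates some guaranteed margin by at least $1/2-8\delta=1/4$.

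## 5 Smallest AXps for Random Forests

A test set removes the quantifier over points, but $2^m$ feature sets remain. We now search among them with the same procedure, applied to fractional sets. Two known facts are needed for rounding. Let $b_1,\dots,b_m$ be independent random bits.

- **(R1)** If $\mathbb E\sum_ib_i\le k$ for an integer $k$, then $\Pr[\sum_ib_i\le k]\ge1/2$ [Jogdeo and Samuels, 1968].
- **(R2)** Suppose $\sum_i(g(b)-g(b^{\oplus i}))^2\le s$ for every $b$, where $b^{\oplus i}$ is $b$ with bit $i$ flipped. Then each of $\Pr[g>\mathbb Eg+t]$ and $\Pr[g<\mathbb Eg-t]$ is at most $e^{-t^2/(2s)}$ [Boucheron et al., 2013, Theorem 6.7].

**Theorem 4.** *There is a constant $C$ for which the following holds. Given a trained RF, its training set and an instance $v$, one can compute with probability $1-O(2^{-m})$:*

1. *a $\gamma$-smallest AXp;*
2. *for each $k$, a set $X$ with $|X|\le k$ and $W(X)\ge\max_{|Y|\le k}W(Y)-\gamma$;*
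3. *a $\gamma$-smallest CXp.*

*Items 1 and 2 take time $2^{O(B)}\cdot\mathrm{poly}$ if $m\ge CB^2$, and time $2^{O(Bd2^d/\gamma^2)}\cdot\mathrm{poly}$ in general. Item 3 always takes time $2^{O(B)}\cdot\mathrm{poly}$. In particular, for fixed $d$ and $\gamma$, all three take time $2^{O(q)}\cdot\mathrm{poly}$.*

*Proof.* Let $\mathcal A$ be the test set of Theorem 3. Its points lie on the grid. Fix $k$, and let $Y$ maximize $W$ among sets of at most $k$ features. We generate candidate sets, one of which satisfies

$$|X|\le k\quad\text{and}\quad W_{\mathcal A}(X)\ge W_{\mathcal A}(Y)-11\varepsilon. \tag{6}$$

*Heavy features.* Put $\beta=\varepsilon^2/(8d\ln(4K|\mathcal A|))$. We first find a set $H$ such that, for any point, its path in a random tree tests a given $i\notin H$ with probability at most $\beta$.

If $m\ge CB^2$, then $dq/m\le\beta$, because $\ln|\mathcal A|=O(B+\log m)$. By (1), we can take $H=\emptyset$.

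Otherwise $1/\beta=O(dB/\varepsilon^2)$. By sampling, estimate within $\beta/4$ the probability that a random tree tests $i$ anywhere. Put $i$ in $H$ if the estimate exceeds $3\beta/4$. These probabilities sum to at most $2^d$, so $|H|\le2^{d+1}/\beta$.

We try all subsets of $H$, and so may assume that $Y\cap H$ is known. Put $I=\mathcal F\setminus H$ and $k'=k-|Y\cap H|$. If $k'=0$, then $Y\cap H$ itself satisfies (6). So assume $k'\ge1$.

*Fractional sets.* Regard $\xi\in[0,1]^m$ as a fractional point with domains $\{0,1\}$, and let $\chi$ be the indicator vector of $Y$. For $a\in\mathcal A$ and $c'\ne c$, define

$$F_{a,c'}(\xi)=\mathbb E_{X\sim\xi}\,f_{c,c'}(v_X,a).$$

This can be computed in polynomial time, leaf by leaf. Let $\xi\circ a$ be the fractional point whose $i$th coordinate is $\tilde v_i$ with probability $\xi_i$, and $a_i$ otherwise. By (4) and (5), $F_{a,c'}(\xi)$ is within $3\varepsilon$ of $P_{c,c'}(\xi\circ a)$. For integral $\xi$ it is within $2\varepsilon$.

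Define a rule as follows. Given $\xi$, choose $(a,c')$ minimizing $F_{a,c'}(\xi)$, and put $z=\xi\circ a$. Using the payoffs of $(c,c')$, set

$$\phi(\xi,u)(i,1)=h_u^z(i,\tilde v_i),\qquad\phi(\xi,u)(i,0)=h_u^z(i,a_i).$$

Call $\xi$ good if this minimum is at least $W_{\mathcal A}(Y)-6\varepsilon$. If $\xi$ is not good, then $F_{a,c'}(\chi)-F_{a,c'}(\xi)>6\varepsilon$, and so $P(\chi\circ a)-P(z)>\varepsilon$. Moreover,

$$\langle h_u^z,\ \chi\circ a-z\rangle=\langle\phi(\xi,u),\ \chi-\xi\rangle.$$

By Lemma 1 and (A), this quantity has absolute value at least $\varepsilon/(2d)$ on a set of states of $\nu$-measure at least $\varepsilon/4$. When $\xi$ agrees with $\chi$ on $H$, this gives the hypothesis of Lemma 2 with target $\chi$.

Run $\mathsf{Search}(\phi)$ with two changes. First, hold the coordinates in $H$ at their values in $\chi$. Second, at the start and after each update, check whether $\sum_{i\in I}\xi_i>k'$. If so, lower the log-odds of all coordinates in $I$ by a common amount $\lambda$ until the sum equals $k'$. During this shift,

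$$\frac{d\Phi}{d\lambda}=\sum_{i\in I}(\chi_i-\xi_i)\le0,$$

so the proof of Lemma 2 is unaffected. With probability $2^{-O(B)}$ we obtain a good $\xi$ with $\sum_i\xi_i\le k$.

*Rounding.* Draw $X\sim\xi$. Fix $(a,c')$ and put $g(X)=P_{c,c'}(\tilde v_X,a)$. Let $p_i$ be the probability that the path of $(\tilde v_X,a)$ in a random tree tests feature $i$. Adding or removing $i$ changes $g$ by at most $2p_i$. We have $\sum_ip_i\le d$, and $p_i\le\beta$ for $i\in I$. So (R2) applies to the bits in $I$ with $s=4\beta d$, and

$$\Pr[g<\mathbb Eg-\varepsilon]\le e^{-\varepsilon^2/(8\beta d)}=\frac1{4K|\mathcal A|}.$$

By a union bound and (R1), with probability at least $1/4$ none of these deviations occurs and $|X|\le k$. Then (4) gives $f_{c,c'}(v_X,a)\ge F_{a,c'}(\xi)-5\varepsilon$ for every $(a,c')$, which proves (6).

Repeat the search and the rounding $m2^{O(B)}$ times for each $k$ and each subset of $H$. Except with probability $2^{-m}$, every $k$ gets a candidate satisfying (6).

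*Item 1.* Return the smallest candidate with $W_{\mathcal A}>8\varepsilon$, or $\mathcal F$ if there is none. This set is sufficient. If some set of size $k$ has $W\ge\gamma=20\varepsilon$, then (6) supplies a candidate of size at most $k$ with $W_{\mathcal A}\ge9\varepsilon$. So the output has at most $k$ features.

*Item 2.* Return the candidate of size at most $k$ with the largest $W_{\mathcal A}$. It satisfies

$$W(X)\ge W_{\mathcal A}(X)-8\varepsilon\ge W(Y)-19\varepsilon.$$

*Item 3.* Let $Z$ be a smallest set with $W(\mathcal F\setminus Z)\le-\gamma$. Some pair $(a,c')$ has $f_{c,c'}(v_{\mathcal F\setminus Z},a)\le-12\varepsilon$. By trying all possibilities, we may assume that this pair and $k=|Z|$ are known.

Run the same search with this fixed pair and $H=\emptyset$, where $\xi_i$ is now the probability of taking $a_i$. The target $\chi$ is the indicator of $Z$, and $\xi$ is good if $F_{a,c'}(\xi)\le F_{a,c'}(\chi)+6\varepsilon$. The hypothesis of Lemma 2 follows as before, with the signs reversed.

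Only one function must now survive the rounding. Since $p_i\le dq/m$, (R2) bounds the probability of an upward deviation of $\varepsilon$ by $e^{-\varepsilon^2m/(8d^2q)}<1/4$. So, after repetition, we find a point that differs from $v$ in at most $k$ features and has $f_{c,c'}\le-\varepsilon$. Its prediction is not $c$. Return the smallest set found that changes the prediction. ∎

Theorems 1–4 give Table 1, since $B=O(q)$ at fixed depth and $B=O(q\log^6m)$ at depth $O(\log m)$.

## 6 Conclusion

Feature subsampling was introduced to decorrelate trees. This paper shows that it also determines how hard a large forest is to explain. At fixed depth and tolerance, smallest explanations take time $2^{O(q)}\cdot\mathrm{poly}$ on every training set, and Gap-ETH rules out a smaller order of exponent. Both customary values of $q$ mark a threshold. Polynomial time ends at $q=\Theta(\log m)$. At logarithmic depth, smallest explanations become nearly exponential in $m$ around $q=\sqrt m$.

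Two questions remain open. The first concerns forests with about $m$ trees or fewer. There (2) can fail, and explanations depend on the random seed as well as on the data. The second is whether test sets on real data are much smaller than our worst-case bound. If they are, they could answer most of the oracle calls of a SAT-based explainer, leaving only near-ties to the solver.
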